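# Multilevel correction technique for time-invariant linear optimal control: exact steering in randomized time polylogarithmic in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex optimal control of a controllable linear system with constant rational matrices, whose state must visit given polytopes at given moments. The running cost depends on the control. The cost and the bounded control sets are piecewise constant in time, and the pointwise Hamiltonian problems are assumed to be solvable in polynomial time. We give a randomized method whose running time is polynomial in $1/\epsilon$ and in the bit size of the data, hence in the *logarithm* of the horizon. It needs neither stability nor a bound on the multipliers.

On a feasible instance, it returns with high probability a formula for a control which visits all polytopes *exactly*, stays within $\epsilon$ of the control sets, and has normalized cost at most $\epsilon$ above the optimum. The control and its trajectory can be evaluated at any rational time, to any number of digits, in polynomial time. Exactness is obtained by cancelling Monte Carlo errors, scale by scale, with small local controls.

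**Keywords:** convex optimization, optimal control, complexity bounds, reachability Gramian, randomized methods.

## 1 Introduction

Devolder, Glineur and Nesterov [12] studied optimal control problems with pointwise constraints on the control and convex constraints on the state at finitely many *inspection moments*. The dual of such a problem is finite-dimensional, and their double smoothing method finds a nearly feasible, nearly optimal control in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations.

Three things separate this estimate from a polynomial-time algorithm:

- The hidden constant contains the size of a dual solution and the norms of the input-to-state operators. These norms can grow exponentially with the horizon $T$ [12, Section 7.3].
- Each iteration computes an integral, which in general takes infinitely many pointwise operations [12, Section 8].
- The state constraints are met only approximately.

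The usual answer to the second point is a time grid. It underlies set-valued quadrature [3], structured interior-point methods [19] and splitting methods [8]. But a grid has to resolve the oscillations of the system. For $\ddot y+y=u$ with $|u|\le1$, a constant piece of control changes the amplitude by at most $2$, so reaching amplitude $T/4$ from rest takes at least $T/8$ pieces. This is exponential in the bit size of $T$. Exact reachability questions, on the other hand, lead to long-standing open problems on linear recurrences and their continuous analogues [11, 14].

We remove all three obstacles for controllable systems whose matrices are constant between inspection moments, with polyhedral state constraints. The running time is polynomial in the bit size of the data and in $1/\epsilon$, whether the system is stable, unstable, stiff or oscillatory. The price is randomization and an error $\epsilon$ in the control constraints and in the normalized cost. For strictly feasible polyhedral problems the error in the control constraints can be removed. To our knowledge, no earlier method for this class has a bound polynomial in $\ln T$, even with approximate state constraints.

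The main new step is the correction technique of Section 4. Sampling estimates the effect of a control only up to a relative error $\epsilon$, which in the example above is an error of order $\epsilon T$ in the state. Instead of improving the estimate, we change the control slightly so that the estimate becomes its exact effect. The change is a sum of exponentially many local terms, but only a few of them are active at any given time.

Several ingredients are known. Lemma 1 is a weighted form of the inequality of Borwein and Erdélyi [7] for shift-invariant spaces. Inequalities of this kind were used for sampling exponential sums in [2, 10, 13]. Lemma 2 is a finite-horizon form of the bound on an impulse response by its Hankel singular values [16]. Our telescoping sum resembles that of multilevel Monte Carlo [15], the reuse of one random sample for exponentially many estimates goes back to Adleman [1], and the dual iteration is Blackwell's approachability scheme [6].

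Section 2 states the problem and the main theorem. Section 3 introduces the Gramian which defines our norms. Section 4 presents the correction technique, and Section 5 shows that its formulas can be evaluated in polynomial time. In Section 6 we run the dual scheme and prove the main theorem. Section 7 treats strictly feasible, minimum-time and minimum-energy problems, and Section 8 discusses the limits of the approach.

## 2 Problem formulation and main result

Let $0=t_0<\dots<t_N=T$ and $I_i=[t_{i-1},t_i]$. For $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$, consider

$$
\begin{aligned}
P^*=\inf\Big\{J(u)=\int_0^T\alpha(t)F(t,u(t))\,dt:\quad&\dot x=A_ix+B_iu\ \text{ on } I_i,\quad i=1,\dots,N,\\
&x(t_i)\in Q_i,\quad i=0,\dots,N,\\
&u(t)\in Q(t)\ \text{ a.e.}\Big\}.
\end{aligned}\tag{1}
$$

We set $P^*=+\infty$ if (1) is infeasible. Norms are Euclidean or spectral, and $\|u\|_\infty=\sup_t\|u(t)\|$.

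**Assumption 1**

1. *The data $t_i,A_i,B_i$ are rational, and each pair $(A_i,B_i)$ is controllable. The sets $Q_i$ are nonempty polytopes given by rational inequalities.*
2. *The weight $\alpha$ is a probability density with a constant rational value on each $[t_{i-1},t_i)$, for example $\alpha=1/T$.*
3. *Each $Q(t)$ is a nonempty closed convex subset of the unit ball. The function $F(t,\cdot)$ is convex and $1$-Lipschitz on the ball of radius $2$, and has values in $[0,1]$ on $Q(t)$. For a given $K_0\ge0$, both are constant in $t$ on each of the $2^{K_0}$ equal half-open parts of every $[t_{i-1},t_i)$.*
4. *A deterministic polynomial-time* pointwise oracle *is available. For rational $t$, $p\in\mathbb R^m$, $\lambda\ge0$ and $\zeta>0$, it returns a rational $v\in Q(t)$ minimizing $\lambda F(t,v)+\langle p,v\rangle$ over $Q(t)$ up to $\zeta$, and the value $F(t,v)$ up to $\zeta$.*

Let $L$ be $K_0$ plus the total bit size of the data. In item 4, polynomial time refers to $L$ and the bit size of the arguments. This item holds, for instance, for a rational polytope and a rational convex quadratic or piecewise linear cost [17]. Below, $\epsilon$ and $\delta$ are negative powers of two.

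**Theorem 1** *Under Assumption 1, there is a randomized algorithm with running time $\mathrm{poly}(L,\frac1\epsilon,\ln\frac1\delta)$ which either reports infeasibility, or returns rational points $\hat x_i\in Q_i$, a number $\bar J$ and a finite description of a control $u$. It has the following properties.*

1. *Whenever a control is returned, its trajectory from $\hat x_0$ satisfies $x(t_i)=\hat x_i$ for all $i$.*
2. *With probability at least $1-\delta$, either infeasibility is reported and (1) is infeasible, or a control is returned and*
$$\operatorname{dist}(u(t),Q(t))\le\epsilon\quad\text{for all }t\in[0,T),\qquad J(u)\le\bar J\le P^*+\epsilon .$$
3. *From the description, $u(t)$ and $x(t)$ can be computed within $2^{-q}$ at any rational $t\in[0,T)$. This computation is deterministic, and its time is polynomial in $L$, $\frac1\epsilon$, $\ln\frac1\delta$, $q$ and the bit size of $t$.*

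We use one probabilistic tool [18, Theorem 3.5]. If $X_1,\dots,X_M$ are martingale differences in a Euclidean space and $\|X_l\|\le c$, then

$$
\Pr\Big\{\Big\|\frac1M\sum_{l=1}^M X_l\Big\|\ge\eta\Big\}\le2\exp\Big(-\frac{M\eta^2}{2c^2}\Big).\tag{2}
$$

## 3 Weighted Gramian

In Sections 3–5 we fix one controllable pair $(A,B)$. Controls are extended by zero outside their interval. Put

$$H(t)=e^{-At}B,\qquad \mathcal Hu=\int H(t)u(t)\,dt .$$

A control on $I=[a,b]$ steers $x_a$ to $x_b$ if and only if

$$\mathcal Hu=e^{-Ab}x_b-e^{-Aa}x_a.\tag{3}$$

Let $d_I(t)=\min\{t-a,b-t\}$ on $I$, and $d_I=0$ elsewhere. Define

$$W_I=\int_I d_I(t)H(t)H(t)^Tdt,\qquad\|y\|_I=\langle W_I^{-1}y,y\rangle^{1/2}.$$

By controllability, $W_I\succ0$. If $I'\subseteq I$, then $d_{I'}\le d_I$, and therefore

$$\|y\|_I\le\|y\|_{I'}.\tag{4}$$

**Lemma 1** *For all $t\in I$, we have $d_I(t)\,\|W_I^{-1/2}H(t)\|\le2\sqrt n$.*

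**Proof:**
Let $\rho=d_I(t)/2>0$. The functions $p(s)=H(s)^Tz$, $z\in\mathbb R^n$, form an $n$-dimensional space which is invariant under time shifts. Choose a basis $\phi_1,\dots,\phi_n$ orthonormal in $L^2([0,\rho],\mathbb R^m)$. Since $\int_0^\rho\sum_j\|\phi_j\|^2=n$, some $s_0\in[0,\rho]$ satisfies $\sum_j\|\phi_j(s_0)\|^2\le n/\rho$.

By the Cauchy–Schwarz inequality, $\|p(s_0)\|^2\le\frac n\rho\int_0^\rho\|p\|^2$ for every $p$ in the space. Apply this to the shift of $p$ by $t-s_0$. As $d_I\ge\rho$ on $[t-\rho,t+\rho]$,

$$\|H(t)^Tz\|^2\le\frac n\rho\int_{t-\rho}^{t+\rho}\|p(s)\|^2ds\le\frac n{\rho^2}\langle W_Iz,z\rangle .\qquad\square$$

We use the lemma in two ways. First, it bounds the effect of a single interior instant:

$$\|H(t)w\|_I\le\frac{2\sqrt n}{d_I(t)}\|w\|.\tag{5}$$

Second, it gives an explicit bounded control with any prescribed effect:

$$v_I[y](t)\stackrel{\rm def}{=}d_I(t)H(t)^TW_I^{-1}y,\qquad\mathcal Hv_I[y]=y,\qquad\|v_I[y]\|_\infty\le2\sqrt n\,\|y\|_I.\tag{6}$$

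**Lemma 2** *Every control on $I$ satisfies $\|\mathcal Hu\|_I\le2\sqrt n\,\|u\|_\infty$.*

**Proof:**
Let $p(t)=H(t)^Tz$ and $c=(b-a)/2$. On $[0,c]^2$, the kernel

$$p(a+s+s')=H(s)^Te^{-A^T(a+s')}z$$

has rank at most $n$. Write its singular value decomposition as $\sum_{j}\sigma_j\phi_j(s)\psi_j(s')$, with at most $n$ terms and with continuous orthonormal families $\phi_j$ (vector-valued) and $\psi_j$ (scalar). Integration of its squared norm gives

$$\sum_j\sigma_j^2=\int_Id_I\|p\|^2=\langle W_Iz,z\rangle.$$

Restricting to the diagonal, we obtain

$$\int_I\|p\|=2\int_0^c\|p(a+2s)\|\,ds\le2\sum_j\sigma_j\le2\sqrt n\,\langle W_Iz,z\rangle^{1/2}.$$

It remains to use $\langle z,\mathcal Hu\rangle\le\|u\|_\infty\int_I\|p\|$ for all $z$. □

Thus the set $\{\mathcal Hu:\|u\|_\infty\le1\}$ lies between the balls of radii $1/(2\sqrt n)$ and $2\sqrt n$ of the norm $\|\cdot\|_I$. In contrast with the estimates in [12, Section 7.3], these constants depend neither on the horizon nor on the matrices.

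## 4 Multilevel correction technique

Fix $I=[a,b]$ and $K\ge2$. For $k\le K$, the *cells of depth $k$* are the $2^k$ equal half-open parts of $[a,b)$. Cells of depth $K$ are called *atoms*, and their length is $h$. A cell $C$ is *inner* if it is neither the first nor the last of its depth. In this case the closed concentric interval $3C$ of triple length lies in $I$, and

$$d_I\ge d_{3C}\ge|C|\quad\text{on }C.\tag{7}$$

There are two maximal inner cells of each depth $2,\dots,K$. Together with the two extreme atoms, they form a partition $\mathcal P$ of $[a,b)$ into $2K$ cells.

Let $\hat u$ be constant on atoms, with $\|\hat u\|_\infty\le1$. Draw $\theta_1,\dots,\theta_M$ independently and uniformly from $\{j2^{-K}:0\le j<2^K\}$. The same numbers serve for all cells.

For a cell $C$ with left end $a_C$, let $C^l$ be the atom containing $a_C+\theta_l|C|$. It is uniformly distributed among the atoms of $C$. Define the sampled control

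$$\hat u_C=\frac{|C|}{Mh}\sum_{l=1}^M\hat u\,\mathbf 1_{C^l}.$$

If $C$ is an atom, then $\hat u_C=\hat u\mathbf 1_C$.

Let $\mathcal C$ be the family of inner cells which are not atoms. For $C\in\mathcal C$ with halves $C'$ and $C''$, put

$$\Delta_C=\hat u_C-\hat u_{C'}-\hat u_{C''},\qquad v_C=v_{3C}[\mathcal H\Delta_C].$$

Given states $x_a,x_b$, let $y$ be the right-hand side of (3). The corrected control is

$$u=\hat u+\sum_{C\in\mathcal C}v_C+v_I[y-\mathcal H\tilde u],\qquad\text{where }\ \tilde u=\sum_{C\in\mathcal P}\hat u_C.\tag{8}$$

To express its trajectory, let $\Pi_+$ be the spectral projector of $A$ for the eigenvalues with positive real part, and let $\Pi_-$ be the complementary projector. Put $\Gamma(s)=e^{As}\Pi_-$ for $s\ge0$ and $\Gamma(s)=-e^{As}\Pi_+$ for $s<0$. Integrating $\Pi_-x$ forward and $\Pi_+x$ backward, we see that every trajectory from $x_a$ to $x_b$ satisfies

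$$x(t)=e^{A(t-a)}\Pi_-x_a+e^{A(t-b)}\Pi_+x_b+\int_I\Gamma(t-s)Bu(s)\,ds.\tag{9}$$

**Theorem 2** *For any controllable pair $(A,B)$, the control (8) has the following properties.*

1. *It steers $x_a$ exactly to $x_b$, for every choice of $\theta_1,\dots,\theta_M$.*
2. *For each $t$, both $u(t)$ and $x(t)$ are given by explicit formulas which involve at most $12KM$ values of $\hat u$.*
3. *Let $\epsilon',\delta'\in(0,1)$ and $M\ge2^{14}(nK/\epsilon')^2\ln(2^{K+2}/\delta')$. Then, with probability at least $1-\delta'$,*
$$\|u-\hat u\|_\infty\le2\sqrt n\,\|y-\mathcal H\hat u\|_I+\epsilon' .$$

**Proof:**
The sum of the functions $\Delta_C$ telescopes inside each maximal inner cell, so that $\sum_{C\in\mathcal C}\Delta_C=\tilde u-\hat u$. Hence

$$u=\tilde u+v_I[y-\mathcal H\tilde u]+\sum_{C\in\mathcal C}(v_C-\Delta_C).\tag{10}$$

By (6), $\mathcal H(v_C-\Delta_C)=0$ for each $C$. Therefore $\mathcal Hu=y$, which proves the first claim.

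Call $C\in\mathcal C$ *active* at $t$ if $t$ lies in the interior of $3C$. At most three cells of each depth are active. If $C$ is not active, then $v_C(t)=0$.

Moreover, for such a cell the support of $v_C-\Delta_C$ lies on one side of $t$. There, $\Gamma(t-s)B$ is a constant matrix times $H(s)$, so this term of (10) contributes zero to (9). Thus (8) for $u(t)$, and (9)–(10) for $x(t)$, involve only $\hat u(t)$, $\tilde u$ and the active cells. This takes at most $1+2KM+9KM\le12KM$ values of $\hat u$.

For the last claim, let $C$ be an inner cell and $e_C=\mathcal H(\hat u_C-\hat u\mathbf 1_C)$. The vector $\mathcal H\hat u_C$ is the average of the independent vectors

$$\frac{|C|}h\int_{C^l}H(t)\hat u(t)\,dt,\qquad l=1,\dots,M.$$

Their mean is $\mathcal H(\hat u\mathbf 1_C)$. By (5) and (7), their norms $\|\cdot\|_{3C}$ are at most $2\sqrt n$.

Put $\eta=\epsilon'/(22K\sqrt n)$. Apply (2) with $c=4\sqrt n$ to each of the fewer than $2^{K+1}$ inner cells. Outside an event of probability at most $2^{K+2}e^{-M\eta^2/(32n)}\le\delta'$, we get

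$$\|e_C\|_{3C}\le\eta\quad\text{for all inner cells }C.$$

Now $\mathcal H\Delta_C=e_C-e_{C'}-e_{C''}$, and $3C',3C''\subset3C$. By (4) and (6), $\|v_C\|_\infty\le6\sqrt n\,\eta$. The active cells therefore contribute at most $18K\sqrt n\,\eta$ to $u-\hat u$. Since the extreme atoms carry no sampling error, (4) also gives

$$\|y-\mathcal H\tilde u\|_I\le\|y-\mathcal H\hat u\|_I+2K\eta.$$

Applying (6) to the last term of (8), we obtain

$$\|u-\hat u\|_\infty\le2\sqrt n\,\|y-\mathcal H\hat u\|_I+22K\sqrt n\,\eta.\qquad\square$$

## 5 Evaluation in finite precision

The entries of $W_I$ can have exponentially many digits before the binary point. We avoid them by a change of coordinates. The matrix $U_I=e^{Ab}\Pi_-+e^{Aa}\Pi_+$ is invertible. Put

$$\Psi_I(t)=U_Ie^{-At}=e^{A(b-t)}\Pi_-+e^{A(a-t)}\Pi_+,\qquad\widehat W_I=U_IW_IU_I^T=\int_Id_I\Psi_IBB^T\Psi_I^T .$$

Then

$$\|y\|_I=\|\widehat W_I^{-1/2}U_Iy\|,\qquad v_I[y](t)=d_I(t)B^T\Psi_I(t)^T\widehat W_I^{-1}U_Iy.\tag{11}$$

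In this section all data are rational, and "poly" denotes a polynomial in their bit size. A quantity is *efficiently computable* if it can be approximated within $2^{-q}$ in time polynomial in this size and $q$.

**Lemma 3**

1. *For $s,t\in I$, the norms of $\Psi_I(s)$ and $\Gamma(t-s)$ are at most $2^{\rm poly}$. These matrices are efficiently computable at rational points. So are the integrals in $s$, over rational subintervals of $I$, of*
$$\Psi_I(s),\qquad\Gamma(t-s),\qquad d_I(s)\Psi_I(s)BB^T\Psi_I(s)^T,\qquad d_I(s)\Gamma(t-s)BB^T\Psi_I(s)^T .$$
2. *We have $\lambda_{\min}(\widehat W_I)\ge2^{-\rm poly}$.*

**Proof:**
The Jordan form of a rational matrix, the transformation matrix and its inverse can be found in polynomial time [9]. Hence the eigenvalues $\lambda$ and spectral projectors $\Pi_\lambda$ in

$$e^{As}=\sum_\lambda\sum_{j<n}\frac{s^j}{j!}e^{\lambda s}(A-\lambda)^j\Pi_\lambda$$

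are efficiently computable and bounded by $2^{\rm poly}$. Each eigenvalue of $A$, and each sum of two of them, is an eigenvalue of a rational matrix of polynomial size, namely $A$ or its Kronecker sum with itself. It is therefore zero or at least $2^{-\rm poly}$ in modulus. In particular, the sign of $\lambda+\bar\lambda$ can be decided in polynomial time.

Only exponents with nonpositive real part occur in $\Psi_I$ and $\Gamma$. This gives the norm bounds.

Split the range of integration at $t$ and at the midpoint of $I$. On each piece, the entries of the integrands are sums of polynomially many terms $cs^je^{\mu s+\mu'}$. Here $|c|,|\mu'|\le2^{\rm poly}$, $j\le2n$, $\operatorname{Re}(\mu s+\mu')\le0$, and $-\mu$ is an eigenvalue or a sum of two eigenvalues. Such a term has an elementary antiderivative whose coefficients are bounded by $2^{\rm poly}$.

Each exponential is evaluated by reducing the imaginary part modulo $2\pi$. It is replaced by zero if its modulus is below the required precision. This proves the first claim.

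For the second claim, let $\|w\|=1$ and $0<\rho\le1/(1+\|A\|)$. For $s\in[0,1]$,

$$B^Te^{\pm A^T\rho s}w=\sum_{j<n}c_js^j+O(2^{\rm poly}\rho^n),\qquad c_j=\frac{(\pm\rho)^j}{j!}B^T(A^T)^jw.$$

The least eigenvalue of a rational positive definite matrix is at least $2^{-\rm poly}$. Applied to $\sum_{j<n}A^jBB^T(A^T)^j$, this gives $\sum_j\|c_j\|^2\ge2^{-\rm poly}\rho^{2n-2}$. Applied to the Gram matrix $(\frac1{j+l+2})_{0\le j,l<n}$, it shows that the polynomial part has norm at least $2^{-\rm poly}\rho^{n-1}$ in $L^2([0,1],s\,ds)$.

Choose $\rho=2^{-\rm poly}\le|I|/2$ so small that the remainder is at most half of this bound. By homogeneity,

$$\int_0^\rho s\,\|B^Te^{\pm A^Ts}w\|^2ds\ge2^{-\rm poly}\|w\|^2\quad\text{for all }w.\tag{12}$$

Now let $\|z\|=1$ and $p(t)=B^T\Psi_I(t)^Tz$. With $w_a=\Psi_I(a)^Tz$ and $w_b=\Psi_I(b)^Tz$, we have

$$p(a+s)=B^Te^{-A^Ts}w_a,\qquad p(b-s)=B^Te^{A^Ts}w_b,\qquad z=\Pi_+^Tw_a+\Pi_-^Tw_b.$$

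By the last identity, one of $w_a,w_b$ has norm at least $2^{-\rm poly}$. Using (12) at the corresponding end of $I$, we get $\langle\widehat W_Iz,z\rangle=\int_Id_I\|p\|^2\ge2^{-\rm poly}$. □

**Corollary 1** *For rational data, the values $u(t)$ and $x(t)$ of Theorem 2 can be computed within $2^{-q}$ from at most $12KM$ values of $\hat u$. The time is polynomial in $K$, $M$, $q$ and the bit size of the data, of $t$ and of these values.*

**Proof:**
By (11), the corrections depend on the vectors

$$U_{3C}\mathcal H\Delta_C=\int\Psi_{3C}B\Delta_C,\qquad U_I(y-\mathcal H\tilde u)=\Psi_I(b)x_b-\Psi_I(a)x_a-\int\Psi_IB\tilde u .$$

The functions $\Delta_C$ and $\tilde u$ are supported on $O(KM)$ atoms. So these vectors, and the remaining terms of (9)–(10), are combinations of polynomially many quantities of the kind treated in Lemma 3, for $I$ and for the active intervals $3C$. All factors, including the inverse Gramians, are bounded by $2^{\rm poly}$. Hence polynomially many additional digits suffice. □

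## 6 Solving the primal-dual problem by a random method

We return to (1). By Theorem 2, it suffices to find a nearly optimal admissible step control whose residuals in (3) are small in the norms $\|\cdot\|_{I_i}$. Put $\xi=\epsilon/(48n)$.

### 6.1 A rational model

On $I_i$, we use the objects of Section 5 for the pair $(A_i,B_i)$, and write $\Psi_i$ and $\widehat W_i$. By Lemma 3, an approximate Cholesky factorization gives in polynomial time a rational matrix $Z_i$ with

$$\|\widehat W_i^{-1/2}w\|\le\|Z_iw\|\le2\|\widehat W_i^{-1/2}w\|\quad\text{for all }w.\tag{13}$$

For $x=(x_0,\dots,x_N)\in X=\prod_iQ_i$, define

$$V_i(t)=Z_i\Psi_i(t)B_i,\qquad b_i(x)=Z_i\big(\Psi_i(t_i)x_i-\Psi_i(t_{i-1})x_{i-1}\big).$$

Condition (3) on $I_i$ reads $\int_{I_i}V_iu=b_i(x)$. By (11) and (13), the residual of (3) in the norm $\|\cdot\|_{I_i}$ is at most $\|\int_{I_i}V_iu-b_i(x)\|$.

Let $\beta=2^{{\rm poly}(L)}$ bound all $\|V_i\|$ and $\|\dot V_i\|$. Take the least $K\ge\max\{K_0,2\}$ with $2^{-K}\beta(1+T)^2\le\xi/2$. Then $K={\rm poly}(L)+O(\ln\frac1\epsilon)$. Divide every $I_i$ into $2^K$ atoms. From now on, $\mathcal P$ is the union of the $N$ partitions of Section 4, so it has $2NK$ cells.

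Rounding $V_i$ at the left end of each atom gives a rational step function $\bar V_i$ with $\|\bar V_i-V_i\|\le\xi/|I_i|$. We compute its values only when they are needed. Similarly, we take rational linear maps $\bar b_i$ with $\|\bar b_i-b_i\|\le\xi$ on $X$.

For $t\in[t_{i-1},t_i)$, let $\bar V(t)\in\mathbb R^{Nn\times m}$ have $i$th block $\bar V_i(t)$ and all other blocks zero. Then

$$|C|\,\|\bar V(t)\|\le5\sqrt n\qquad\text{for }t\in C\in\mathcal P.\tag{14}$$

For inner cells this follows from (5), (7) and (13). For the extreme atoms it follows from the choice of $K$.

With $|\cdot|_\infty$ the largest modulus of a coordinate, define the rational polytope

$$Y=\{(x,w)\in X\times\mathbb R^{Nn}:\ |w-\bar b(x)|_\infty\le2\xi,\ \ |w|_\infty\le\lceil5\sqrt n\,\rceil\}.$$

If $u^*$ is feasible for (1), with states $x^*\in X$ at the inspection moments, then Lemma 2 and (13) give

$$\Big(x^*,\int_0^T\bar Vu^*\Big)\in Y.\tag{15}$$

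If $Y$ is empty, we report infeasibility.

### 6.2 Convergence of the dual scheme

For $z\in\mathbb R^{Nn}$ and $\lambda\ge0$, the oracle defines a step control $u_{z,\lambda}$, whose value $u_{z,\lambda}(t)\in Q(t)$ minimizes

$$\lambda\alpha(t)F(t,v)+\langle\bar V(t)^Tz,v\rangle\tag{16}$$

up to $1/T$. It also defines a step function $f_{z,\lambda}$ with values in $[0,1]$ such that

$$0\le F(t,u_{z,\lambda}(t))-f_{z,\lambda}(t)\le\xi.$$

To be specific, we call the oracle at the left end of the atom, with tolerance $\min\{1/(2T),\xi/2\}$. Before the call, we round $\lambda\alpha(t)$ and $\bar V(t)^Tz$ to a fixed dyadic grid, each within $1/(8T)$. To obtain $f_{z,\lambda}$, we subtract $\xi/2$ from the returned value and take the positive part.

The following scheme tries to reach a cost level $\ell\in[0,1]$. Each iteration calls the oracle once.

> **Algorithm.** Set $z_0=0$ and $\lambda_0=0$.
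>
> *Iteration* $k=0,\dots,S-1$. Write $u_k=u_{z_k,\lambda_k}$ and $f_k=f_{z_k,\lambda_k}$.
>
> 1. Find a vertex $(x^k,w^k)$ of $Y$ maximizing $\langle z_k,w\rangle$.
> 2. Draw $C\in\mathcal P$ uniformly. Let $t$ be the left end of a uniformly drawn atom of $C$.
> 3. Put $g_k=2NK|C|\,\bar V(t)u_k(t)-w^k$ and $\gamma_k=2NK|C|\,\alpha(t)f_k(t)-\ell$.
> 4. Set $z_{k+1}=z_k+g_k$ and $\lambda_{k+1}=\max\{0,\lambda_k+\gamma_k\}$.
>
> *Accept* if $\|z_S\|^2+\lambda_S^2\le\xi^2S^2$. In this case put $\hat u=\frac1S\sum_ku_k$ and $(\hat x,\hat w)=\frac1S\sum_k(x^k,w^k)$.

We have (14), $|C|\alpha(t)\le1$ and $\|w^k\|\le6n\sqrt N$. Hence

$$\|(g_k,\gamma_k)\|\le G\stackrel{\rm def}{=}15NKn .$$

**Lemma 4** *Let $S\ge4G^2/\xi^2$.*

1. *If (1) has a feasible control of cost at most $\ell$, then the scheme accepts with probability at least $1/2$.*
2. *Outside an event of probability at most $2\exp(-S\xi^2/(8G^2))$, acceptance implies*
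$$J(\hat u)\le\ell+3\xi,\qquad\Big\|\int_{I_i}V_i\hat u-b_i(\hat x)\Big\|\le6\sqrt n\,\xi,\quad i=1,\dots,N.\tag{17}$$

**Proof:**
Conditionally on the past,

$$\mathbb E_kg_k=\int\bar Vu_k-w^k,\qquad\mathbb E_k\gamma_k=\int\alpha f_k-\ell\le J(u_k)-\ell .$$

Let $u^*$ be feasible with $J(u^*)\le\ell$. Integrate the near-optimality of $u_k(t)$ in (16), and then use (15) and the choice of $w^k$. We get

$$\mathbb E_k\big[\langle z_k,g_k\rangle+\lambda_k\gamma_k\big]\le1+\Big\langle z_k,\int\bar Vu^*-w^k\Big\rangle+\lambda_k(J(u^*)-\ell)\le1 .$$

Therefore $\mathbb E(\|z_S\|^2+\lambda_S^2)\le S(G^2+2)\le2SG^2$. Markov's inequality gives the first claim.

For the second claim, apply (2) with $c=2G$. Outside an event of the stated probability, the average of the vectors $(g_k,\gamma_k)$ is within $\xi$ of the average of their conditional means. Since $\sum_kg_k=z_S$ and $\sum_k\gamma_k\le\lambda_S$, acceptance then implies

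$$\Big\|\int\bar V\hat u-\hat w\Big\|\le2\xi,\qquad\frac1S\sum_k\int\alpha f_k\le\ell+2\xi .$$

By convexity, $J(\hat u)\le\ell+3\xi$.

As $(\hat x,\hat w)\in Y$, we have $\|\hat w_i-\bar b_i(\hat x)\|\le2\sqrt n\,\xi$. Replacing $\bar V_i,\bar b_i$ by $V_i,b_i$ costs another $2\xi$. The residual is thus at most $4\xi+2\sqrt n\,\xi\le6\sqrt n\,\xi$. □

### 6.3 Constructing a primal solution

**Proof of Theorem 1:**
Put

$$D=2+\lceil\log_2(1/\xi)\rceil,\qquad R=\lceil\log_2(4D/\delta)\rceil,\qquad S=8G^2\xi^{-2}\lceil\log_2(8DR/\delta)\rceil .$$

To test a level $\ell$, run the scheme $R$ times independently. The test passes if some run accepts.

First test $\ell=1$, and report infeasibility if it fails. Otherwise, bisect over the levels $-\xi,0,\xi,\dots,1$, regarding $-\xi$ as failed. After at most $D$ tests, we have a passed level $\ell$ for which $\ell-\xi$ has failed.

By Lemma 4, the following two statements hold together with probability at least $1-\delta/2$:

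- every tested level attained by a feasible control passes;
- every accepting run satisfies (17).

On this event a report of infeasibility is correct, since all admissible controls have cost at most $1$. Otherwise, $\ell\le P^*+\xi$.

Take $\hat u,\hat x$ from an accepting run at level $\ell$. By convexity, $\hat u(t)\in Q(t)$ and $\hat x_i\in Q_i$. On each $I_i$, apply Theorem 2 to $\hat u$ and the end states $\hat x_{i-1},\hat x_i$, with fresh random numbers, $\epsilon'=\epsilon/4$ and $\delta'=\delta/(2N)$. The resulting control $u$ always satisfies the first claim of Theorem 1.

By (17), outside a further event of probability at most $\delta/2$,

$$\|u-\hat u\|_\infty\le12n\xi+\epsilon/4=\epsilon/2 .$$

Put $\bar J=\ell+3\xi+\epsilon/2$. The Lipschitz condition gives $J(u)\le\bar J\le P^*+\epsilon$. This proves the second claim.

It remains to bound the work. The method performs $DRS$ iterations, which is $N^2n^4K^2\epsilon^{-2}$ up to logarithmic factors. Since $\|(z_k,\lambda_k)\|\le SG$, the rounded arguments of the oracle have a common polynomial bound on their size, and so do its answers. The same holds for the vertices of $Y$. Each iterate is a sum of at most $S$ terms built from these numbers, so it also has polynomial size. Thus every iteration takes polynomial time.

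The description of $u$ consists of the pairs $(z_k,\lambda_k)$, the points $\hat x_i$ and the numbers $\theta_l$. One value of $\hat u$ costs $S$ oracle calls. The third claim now follows from Corollary 1. □

## 7 Applications in optimal control

In this section, items 1 and 2 of Assumption 1 hold, $Q$ is a rational polytope in the unit ball, and $r$ is a given negative power of two. The algorithms succeed with probability at least $1-\delta$. Their controls and trajectories can be evaluated as in Theorem 1.

### 7.1 Strictly feasible problems

For rational $s>0$, the set $Q^s=\{v:\ v+[-s,s]^m\subseteq Q\}$ is again a rational polytope.

**Corollary 2** *Let $Q(t)=Q$, and let $F$ be a rational convex quadratic or piecewise linear function satisfying Assumption 1. Suppose that (1) has a feasible control with values in $Q^r$. Then in time ${\rm poly}(L,\frac1\epsilon,\frac1r,\ln\frac1\delta)$ one can find a control which satisfies all constraints of (1) exactly and has cost at most $P^*+\epsilon$.*

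**Proof:**
Put $s=\epsilon r/2$. Mix any feasible control with the strictly feasible one, giving the latter weight $\epsilon/2$. The mixture is feasible, has values in $Q^s$, and costs at most $\epsilon/2$ more.

Apply Theorem 1 with control set $Q^s$ and accuracy $s$. The output has values in $Q$ and cost at most $P^*+\epsilon/2+s\le P^*+\epsilon$. □

### 7.2 Minimum time

In the rest of this section the matrices are constant, and $Q$ contains the ball of radius $r$ centered at the origin. Let $T_\epsilon$ be the least time in which a rational point $x_0$ can be steered to the origin with controls in $(1-\epsilon)Q$.

**Corollary 3** *Given $T\ge T_\epsilon$, in time ${\rm poly}(L,\frac1\epsilon,\frac1r,q,\ln\frac1\delta)$ one can find a control with values in $Q$ which steers $x_0$ exactly to the origin by time $T_\epsilon+2^{-q}$.*

**Proof:**
For a trial horizon, apply Theorem 1 with $F=0$, control set $(1-\epsilon)Q$ and accuracy $\epsilon r$. When the algorithm succeeds, any returned control has values in $Q$. Every horizon at least $T_\epsilon$ yields a control, since the trajectory can rest at the origin. Bisect on $[0,T]$, dividing $\delta$ by the number of trials. □

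### 7.3 Minimum energy

The optimal energy can be exponentially smaller than $T$, and then an additive error in the average cost says little. Here we obtain a relative error. Let $E_\epsilon$ be the minimum of $\int_0^T\|u\|^2$ over the controls with values in $(1-\epsilon)Q$ which satisfy the state constraints of (1).

**Theorem 3** *If $E_\epsilon<\infty$, then in time ${\rm poly}(L,\frac1\epsilon,\frac1r,q,\ln\frac1\delta)$ one can find a control with values in $Q$ which satisfies the state constraints exactly and has energy at most $(1+4\epsilon)E_\epsilon+2^{-q}$.*

**Proof:**
We try all powers of two $E$ between $2^{-q-1}$ and $2\max\{T,1\}$.

For a given $E$, partition each $I_i$ as in Section 4, with a polynomial depth for which the extreme atoms have length at most $E$. Let $N'$ be the total number of cells in these partitions, and put $\Lambda=21nN'/(\epsilon r)$. For a cell $C$, let $\omega_C$ be the least power of two which is at least $\min\{1,\Lambda\sqrt{E/|C|}\}$. On $C$, we restrict the control to

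$$Q_C=(1-\epsilon/2)Q\cap[-2\omega_C,2\omega_C]^m .$$

We claim that if $E\ge E_\epsilon$, then the restricted problem has a feasible control of energy at most $E_\epsilon+\epsilon E$.

Let $u^*$ attain $E_\epsilon$. On each cell $C$, replace $u^*$ by zero wherever $\|u^*\|>\omega_C$, and call the removed part $w_C$. This part vanishes unless $\omega_C<1$. In the latter case $C$ is inner, and

$$\int\|w_C\|\le E/\omega_C\le\sqrt{E|C|}/\Lambda.$$

Adding $v_{3C}[\mathcal Hw_C]$ for each such cell restores the states at all moments $t_i$. By (5)–(7),

$$\|v_{3C}[\mathcal Hw_C]\|_\infty\le\frac{4n}\Lambda\sqrt{\frac E{|C|}}=\frac{4n}{\Lambda^2}\min\Big\{1,\Lambda\sqrt{\frac E{|C|}}\Big\}.$$

Each cell $C'$ of the partition which meets the interior of $3C$ has $|C'|\le2|C|$. So on any cell $C'$, the sum of the added controls is bounded by $6nN'\omega_{C'}/\Lambda^2\le\omega_{C'}\epsilon r/2$. Hence the new control has values in $Q_{C'}$.

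The $L^2$-norm of this sum is at most $7nN'\sqrt E/\Lambda\le\epsilon\sqrt E/3$. The new energy is therefore at most $(\sqrt{E_\epsilon}+\epsilon\sqrt E/3)^2\le E_\epsilon+\epsilon E$, as claimed.

Next we write the restricted problem in the form (1). Make all cell ends inspection moments. At the new moments use boxes of size $2^{{\rm poly}(L)}$, which exclude no feasible trajectory by (9) and Lemma 3. On $C$, substitute $u=2m\omega_Cu'$, and put

$$\alpha=\frac1{N'|C|},\qquad F=\frac{|C|\,\|u\|^2}{64m^2\Lambda^2E}.$$

Since $|C|\omega_C^2\le4\Lambda^2E$, we have $F=c\|u'\|^2$ with $c\le1/4$. Thus Assumption 1 holds. The energy equals $\Theta J$, where $\Theta=64N'm^2\Lambda^2E$.

Apply Theorem 1 with the largest power of two not exceeding $\epsilon rE/\Theta$ as accuracy, dividing $\delta$ by the number of guesses. The inverse of this accuracy is polynomially bounded. With probability at least $1-\delta$, all runs succeed. Then every returned control is within $\epsilon r/2$ of $(1-\epsilon/2)Q$, hence in $Q$, and its energy is at most $\Theta\bar J$. We keep the control with the smallest value of $\Theta\bar J$.

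Since $E_\epsilon\le T$, there is a least guess $E\ge E_\epsilon$, and it satisfies $E\le\max\{2E_\epsilon,2^{-q-1}\}$. For this guess,

$$\Theta\bar J\le E_\epsilon+2\epsilon E\le(1+4\epsilon)E_\epsilon+2^{-q}.\qquad\square$$

## 8 Limits of the approach

If the pointwise oracle is treated as a black box, randomization cannot be avoided. Take $\dot x=u$ on $[0,1]$ with $x(0)=x(1)=0$, $F=0$ and $Q(t)=\{\sigma(t)\}$, where $\sigma=\pm1$ on each of $2^{K_0}$ cells. A method with the guarantee of Theorem 1 distinguishes $\int\sigma=0$ from $|\int\sigma|>\epsilon$. A deterministic method must read more than half of the signs in the worst case. For large $K_0$, a randomized one needs $\Omega(\epsilon^{-2})$ of them, by the classical bound for detecting a biased coin.

Hence the number of oracle calls made to construct our description has the best possible order in $\epsilon$, up to logarithmic factors. Each later evaluation of $u(t)$ or $x(t)$ is more expensive: it uses up to $12KMS$ calls, which is of order $\epsilon^{-4}$. We have not optimized the polynomial bounds and make no claim about practical speed.

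The control is exact as a real-valued function, while any implementation rounds it. For an unstable system this matters, and here it is useful that the trajectory is computable too. Suppose that the matrices are constant, that $A+B\Xi$ is Hurwitz, and that $u',x'$ approximate $u,x$ uniformly within $2^{-q}$. Under the feedback $u'+\Xi(\chi-x')$, the deviation $e=\chi-x$ of the actual state $\chi$ satisfies

$$\dot e=(A+B\Xi)e+B\big(u'-u+\Xi(x-x')\big).$$

If $e(0)=0$, then $e$ stays of order $2^{-q}$, with a constant independent of $T$.

Finally, Lemma 1 relies on shift invariance. Our results therefore do not cover the continuously varying matrices allowed in [12]. Nor do they cover running costs on the state, or state constraints imposed at all times. For the latter, even deciding whether an uncontrolled trajectory stays in a half-space forever is NP-hard [4]; see [5] for related hardness results in control.
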